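# Proof Systems for Obligations Based on Both Norms and Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farjami combined input/output logic with preferences by accepting a conditional obligation when it is derivable from the norms and also holds in the best worlds. This article asks which rules govern such obligations. The setting is classical propositional logic with infinitely many variables and finite sets of premises. For arbitrary preferences, exactly 27 of the 64 combinations of the rules SI, WO, AND, OR, T and CT give a logic with a finite proof system, and these systems are given explicitly. The other 37 need rules with unboundedly many premises. The same holds for premise-set preferences and for total preorders. For ranked preferences, a finite proof system exists only for the 16 combinations that contain neither SI nor T.

## 1. Introduction

Farjami [1] developed input/output (I/O) logic [2] over Boolean algebras, adding the derivation rules one at a time, and then joined it to the preference semantics of Hansson and Lewis [3, 4]. In his synthesis, $a>\bigcirc x$ holds when the pair $(a,x)$ is derivable from the norms and the best $a$-worlds satisfy $x$.

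Earlier work supplies proof systems for each ingredient [1, 2, 5, 6, 7]. For the combination, [1] characterizes the obligations generated by a given normative system and a given preference, but gives no rules for inferring one obligation from others. The I/O rules cannot simply be reused. In Chisholm's scenario, "you ought to go" holds and "if you do not go, you ought to go" fails, although the second follows from the first by strengthening the input.

This article determines when a finite set of rules exists, for every combination of the six rules SI, WO, AND, OR, T and CT. It works over classical propositional logic with infinitely many variables, and with finite sets of premises. The valid inferences are those that the I/O logic and the preference logic both accept, so the results also describe what the two traditions have in common.

Take the four systems of Makinson and van der Torre, in the form used in [1]. With arbitrary preferences, three of them give a finitely axiomatizable logic, and simple-minded reusable output does not. With ranked preferences, none of them does.

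Section 2 defines the consequence relations. Section 3 presents the finite proof systems, and Section 4 shows that the list is exhaustive. Section 5 treats ranked preferences. Related work and conclusions follow in Sections 6 and 7. Appendices A to D contain the proofs for Sections 2 to 5 respectively.

## 2. Norms and preferences: the consequence relation

**Definition 1 (Syntax).** Let $\mathcal B$ be the Boolean algebra of propositional formulas over a countably infinite set of variables, taken up to equivalence. Let $W$ be the set of maximal consistent sets, called *worlds*. Each $a\in\mathcal B$ is identified with the set of its worlds, which is infinite unless $a=0$. Write $a\setminus x$ for $a\wedge\neg x$.

A *pair* $(a,x)\in\mathcal B^2$ has *body* $a$ and *head* $x$. For a finite set $S$ of pairs, put
$$\mathrm{body}(S)=\bigvee_{(b,y)\in S}b,\qquad \mathrm{viol}(S)=\bigvee_{(b,y)\in S}(b\setminus y).$$

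**Definition 2 (Derivation of norms).** A *rule set* $R$ is any subset of the following six rules. The closure of $N\subseteq\mathcal B^2$ under $R$ is written $derive_R(N)$.

| Rule | Premises | Conclusion |
|---|---|---|
| SI | $(b,x)$, where $a\le b$ | $(a,x)$ |
| WO | $(a,x)$, where $x\le y$ | $(a,y)$ |
| AND | $(a,x),\ (a,y)$ | $(a,x\wedge y)$ |
| OR | $(a,x),\ (b,x)$ | $(a\vee b,x)$ |
| T | $(a,x),\ (x,y)$ | $(a,y)$ |
| CT | $(a,x),\ (a\wedge x,y)$ | $(a,y)$ |

The equivalence rules EQI and EQO are built into $\mathcal B$. As in [1], there is no axiom $(1,1)$. Note that SI and CT together yield T.

**Definition 3 (Preferences).** A *preference* is a relation $f\subseteq W\times W$. Put
$$opt_f(a)=\{w\in a : (w,v)\in f\text{ for all }v\in a\}.$$
The preference $f$ *supports* $(a,x)$ if $opt_f(a)\subseteq x$. Four classes of preferences are considered.

- **All** contains every preference.
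- **Prem** contains the relations $f^A$ for $A\subseteq\mathcal B$, where $(w,v)\in f^A$ iff every member of $A$ true at $v$ is true at $w$.
- **Tot** contains the total preorders.
- **Rank** contains the relations $\{(w,v): r(w)<\infty,\ r(w)\le r(v)\}$ for rankings $r:W\to\mathbb N\cup\{\infty\}$.

**Definition 4 (Semantics).** Let $O_R(N,f)$ be the set of pairs in $derive_R(N)$ that $f$ supports. For a class $\mathbf C$ of preferences, a finite set $\Gamma$ of pairs and a pair $\pi$, write $\Gamma\models_R^{\mathbf C}\pi$ if
$$\Gamma\subseteq O_R(N,f)\ \text{ implies }\ \pi\in O_R(N,f)\qquad\text{for all }N\subseteq\mathcal B^2,\ f\in\mathbf C.$$

For **All** and **Prem**, the sets $O_R(N,f)$ are the sets $derive^{O^H}$ and $derive^{O^K}$ of [1].

**Definition 5 (Covering).** A pair $(a,x)$ is *covered* by $\Gamma$ if some $S\subseteq\Gamma$, possibly empty, satisfies
$$a\setminus x\le \mathrm{viol}(S)\quad\text{and}\quad \mathrm{body}(S)\le a.$$
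It is *rank-covered* if the same holds with the second condition weakened to $\mathrm{body}(S)\le a\vee\mathrm{viol}(S)$.

**Theorem 1.** *Let $\Gamma$ be finite.*

1. *For $\mathbf C\in\{\mathbf{All},\mathbf{Prem},\mathbf{Tot}\}$, we have $\Gamma\models_R^{\mathbf C}\pi$ iff $\pi\in derive_R(\Gamma)$ and $\pi$ is covered by $\Gamma$.*
2. *We have $\Gamma\models_R^{\mathbf{Rank}}\pi$ iff $\pi\in derive_R(\Gamma)$ and $\pi$ is rank-covered by $\Gamma$.*

The common relation in part 1 is written $\models_R$.

**Example 1.** For $R=\{\mathrm{SI},\mathrm{WO}\}$ and distinct variables $p,q$, we have $\{(1,p),(q,q\to p)\}\models_R(q,p)$. The first premise derives the conclusion and the second covers it. Neither premise is enough alone.

**Definition 6 (Proof system).** A *proof system* is a set of steps, each leading from finitely many pairs to a pair. It is *adequate* for a consequence relation if derivability from finite sets coincides with that relation. It is *finite* if its steps are the instances of finitely many schematic rules, with Boolean inequalities as side conditions. It is *bounded* if there is a bound on the number of premises of its steps.

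Every finite system is bounded. A bounded system may have arbitrary side conditions.

## 3. Finite proof systems

The rules WO, AND, OR and CT preserve support, whereas SI and T do not. The first remedy is to demand further premises that cover the conclusion.

**Definition 7 (Guarded rule).** Let $\rho$ be a rule, and write its conclusion as $(a,x)$. Then $\mathrm g\rho$ consists of two rules:

- $\rho$ with the additional condition $a\le x$;
- $\rho$ with additional premises $(c,y),(d,z)$ and the conditions $c\vee d\le a$ and $a\setminus x\le(c\setminus y)\vee(d\setminus z)$.

The systems that reuse outputs draw on the following rules as well.

| Rule | Premises | Conclusion | Conditions |
|---|---|---|---|
| T$^\vee$ | $(a,x),(x,y)$ | $(a\vee x,y)$ | |
| T$^\wedge$ | $(a,x),(c,z),(b,y)$ | $(a,y)$ | $a\le c\wedge y$ and $x\wedge z\le b$ |
| TO | $(a,s),(s,x),(b,x)$ | $(a\vee b,x)$ | |
| C$_0$ | $(b,x),(c,y)$ | $(a,x)$ | $a\le x$ and $a\le b\vee(c\setminus y)$ |
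| C$_2$ | $(b,x),(c,y),(d,z)$ | $(a,x)$ | $b\vee c\vee d\le a\le b\vee(c\setminus y)\vee(d\setminus z)$ |

**Theorem 2 (Soundness and completeness).** *For each of the following 27 rule sets $R$, the listed finite proof system is adequate for $\models_R$.*

| Row | Rule sets $R$ | Number | Proof system |
|---|---|---|---|
| 1 | $R\subseteq$ {WO, AND, OR, CT} | 16 | $R$ |
| 2 | {SI, WO} $\subseteq R\subseteq$ {SI, WO, AND, OR} | 4 | $R$ with gSI in place of SI |
| 3 | {SI, WO, OR, T} | 1 | WO, OR, gSI, T$^\vee$ |
| 4 | $R\supseteq$ {SI, WO, OR, CT} | 4 | WO, OR, C$_0$, C$_2$, and AND if it is in $R$ |
| 5 | {SI, WO, AND, OR, T} | 1 | WO, AND, OR, gSI, T$^\wedge$ |
| 6 | {WO, OR, T} | 1 | WO, OR, T$^\vee$, gT, gTO |

No rule in rows 1 to 5 has more than three premises. The difficulty in the completeness proof is that an I/O derivation of a covered pair may pass through uncovered pairs. The derivation has to be rebuilt so that it avoids them.

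## 4. Rule sets without a finite proof system

**Theorem 3.** *For each of the 37 rule sets $R$ not listed in Theorem 2, no bounded proof system is adequate for $\models_R$.*

There are three obstructions.

- Without WO, the violation $a\setminus x$ cannot always be covered piece by piece.
- Without OR, a long chain of detachments may have a covered conclusion but no useful covered shortcut.
- Without SI, the rules AND and CT can combine many uncovered results of T in a way that no bounded set of intermediate obligations records.

**Example 2.** The answer can change with each added rule. Starting from {SI} and adding WO, T and OR in turn, a finite proof system is absent, present, absent and present.

## 5. Ranked preferences

By Theorem 1, requiring transitivity and totality leaves the logic unchanged. This is no longer so once best worlds are also required to exist.

**Theorem 4.** *If $R\subseteq\{\mathrm{WO},\mathrm{AND},\mathrm{OR},\mathrm{CT}\}$, then $R$ itself is adequate for $\models_R^{\mathbf{Rank}}$. If $R$ contains SI or T, then no bounded proof system is adequate for $\models_R^{\mathbf{Rank}}$.*

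*The negative statement also holds for the class $\mathbf{Lim}$ of total preorders $f$ such that $opt_f(a)\neq\emptyset$ for all $a\ne0$.*

Thus, over rankings, a finite proof system exists only when all the rules of $R$ already preserve support.

## 6. Related work

The combined conditional and the rule-by-rule approach are due to Farjami [1]. Ciabattoni and Rozplokhas [5] give sequent calculi for the four original I/O logics. Ciabattoni, Olivetti and Parent [6] give a calculus for Åqvist's preference-based system **E**. Parent [11] relates the two traditions by embedding the deontic fragment of a two-tiered preference semantics into constrained I/O logic. These works do not treat the intersection of an I/O logic with a preference logic, and to my knowledge Theorems 2 to 4 are new.

The preference halves of Theorem 1 are familiar in substance. Covering expresses Chernoff's principle that a best world remains best in any smaller set containing it. Rank-covering is the criterion of Adams [9], in the quasi-conjunction form of Dubois and Prade [10], for entailment in system P [7]. Lehmann and Magidor [8] showed that ranked models give this entailment. Proofs are included because here the set of worlds is fixed.

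Postponing AND, and treating CT through the material counterparts of the norms, are ideas of Makinson and van der Torre [2]. The rule T$^\vee$ is a familiar derived rule of system P.

Refuting axiomatizability by means of a set closed under all inferences with few premises is the method of Casanova, Fagin and Papadimitriou [12]. Paris and Simmonds [13] proved a non-finite-axiomatizability theorem for probabilistic conditionals.

## 7. Conclusion

This article has classified the 64 rule sets by whether their combination with preferences has a finite proof system, over classical propositional logic and for finite sets of premises. For the seventeen systems of [1] that admit both equivalence rules, the outcome is as follows.

| Systems of [1] | **All**, **Prem**, **Tot** | **Rank** |
|---|---|---|
| $derive_0,\ derive_{II},\ derive_{II}^{AND},\ derive_{II}^{CT}$ | finite | finite |
| $derive_1,\ derive_2,\ derive_1^{AND},\ derive_2^{AND},\ derive_1^{CT,OR},\ derive_1^{CT,OR,AND}$ | finite | no bounded system |
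| $derive_I,\ derive_I^{OR},\ derive_I^{CT},\ derive_I^{CT,OR},\ derive_3,\ derive_1^{CT},\ derive_1^{CT,AND}$ | no bounded system | no bounded system |

The conditional permissions of [1] have not been treated here.

## Appendix A

### Proof for Theorem 1

**From right to left.** Let $\Gamma\subseteq O_R(N,f)$ and $\pi=(a,x)$. Then $\pi\in derive_R(\Gamma)\subseteq derive_R(N)$. Suppose that $w\in opt_f(a)$ and $w\notin x$, and let $S$ be as in Definition 5. Then $w\in\mathrm{viol}(S)$.

In part 1, $w\in b\setminus y$ for some $(b,y)\in\Gamma$ with $b\le a$. So $w\in opt_f(b)$, which contradicts the support of $(b,y)$.

In part 2, $w$ has finite rank and lies in $\mathrm{body}(S)$, so $\mathrm{body}(S)$ has a best world $u$. Any best world of $\mathrm{body}(S)$ is best in each body of $S$ that contains it, and therefore lies outside $\mathrm{viol}(S)$. Hence $u\in a$, and so $(w,u)\in f$. By transitivity, $w$ is a best world of $\mathrm{body}(S)$. This contradicts $w\in\mathrm{viol}(S)$.

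**From left to right: derivability.** Fix distinct worlds $d_1,d_2,\dots$ such that every nonzero element of $\mathcal B$ contains infinitely many of them. Put $\tau(d_k)=k$, and $\tau=0$ elsewhere.

Each class has a member for which every $opt_f(a)$ is empty:

- for **All** and **Prem**, the identity relation $f^{\mathcal B}$;
- for **Tot**, the relation $\tau(w)\ge\tau(v)$;
- for **Rank**, the constant ranking $\infty$.

With this preference and $N=\Gamma$, Definition 4 gives $\pi\in derive_R(\Gamma)$.

It remains to show that if $(a,x)$ is not covered (or not rank-covered), some preference in the class supports $\Gamma$ but not $(a,x)$. Taking $N=\mathcal B^2$ then refutes the inference.

**Covering.** Let $S=\{(b,y)\in\Gamma:b\le a\}$, and choose $w\in a\setminus x$ outside $\mathrm{viol}(S)$. It suffices to find $f$ such that $opt_f(b)=\{w\}$ when $w\in b\le a$, and $opt_f(b)=\emptyset$ otherwise.

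For **Tot** and **All**, put the worlds outside $a$ on top, then $w$, then the rest of $a$. Within each tier, prefer larger values of $\tau$. This works because $\tau$ is unbounded on every nonzero element.

For **Prem**, let $A=\{c: w\in c\text{ or }c\wedge a=0\}$. Clearly $(w,v)\in f^A$ for $v\in a$. No other pair $(u,v)$ with $u\ne v$ is in $f^A$. Indeed, if $v\notin a$, some $c$ disjoint from $a$ contains $v$ but not $u$. If $u\neq w$, some $c$ contains $v$ and $w$ but not $u$. So $f^A$ has the required best worlds.

**Rank-covering.** Put $\Gamma_0=\Gamma$. As long as some world $u_j\in\mathrm{body}(\Gamma_j)$ lies outside $a\vee\mathrm{viol}(\Gamma_j)$, obtain $\Gamma_{j+1}$ by deleting the pairs whose bodies contain $u_j$. The process stops at some $\Gamma_m$ with $\mathrm{body}(\Gamma_m)\le a\vee\mathrm{viol}(\Gamma_m)$. Since $(a,x)$ is not rank-covered, some $w\in a\setminus x$ lies outside $\mathrm{viol}(\Gamma_m)$.

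Give $u_j$ rank $j$, give $w$ rank $m$, and give every other world rank $\infty$. A pair deleted at stage $j$ has $u_j$ as the only best world of its body, and $u_j$ does not violate it. The body of a pair in $\Gamma_m$ has no best world except possibly $w$, which does not violate it. So $\Gamma$ is supported. But $w$ is a best world of $a$, and $w\notin x$. ∎

## Appendix B

### Proof for Theorem 2: soundness

By Theorem 1, each conclusion must be derivable from its premises and covered by them.

Covering is immediate for WO, AND, OR and the guarded rules. For T$^\wedge$ and C$_0$ the conclusion has empty violation. For CT, T$^\vee$ and C$_2$, every premise has its body below that of the conclusion, and respectively
$$a\setminus y\le(a\setminus x)\vee((a\wedge x)\setminus y),$$
$$(a\vee x)\setminus y\le(a\setminus x)\vee(x\setminus y),$$
$$a\setminus x\le(b\setminus x)\vee(c\setminus y)\vee(d\setminus z).$$

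As for derivability, T$^\vee$ and TO follow by T and OR. The rule T$^\wedge$ follows by SI, AND, WO and T, in that order. Given $(b,x)$ and $(c,y)$, SI yields $(c\setminus y,y)$ and $(0,x)$, so CT yields $(c\setminus y,x)$. With OR and SI, this gives C$_0$ and C$_2$.

### Proof for Theorem 2: completeness

Row 1 follows from Theorem 1. For the other rows, fix a finite $\Gamma$ and let $\Delta$ be its closure under the listed system. It must be shown that every covered pair in $derive_R(\Gamma)$ belongs to $\Delta$. Note that weakening the head of a covered pair leaves it covered.

Suppose that $(a,x)$ is covered by means of $S=\{(c_1,z_1),\dots,(c_m,z_m)\}$. For $0\le j\le m$, put
$$x_j=x\vee\Big(a\setminus\bigvee_{k\le j}(c_k\setminus z_k)\Big).$$
Then
$$a\le x_0,\qquad x_m=x,\qquad a\setminus x_j\le(a\setminus x_{j-1})\vee(c_j\setminus z_j).\tag{1}$$

**Lemma 1.** *Suppose that $\Delta$ is closed under $\mathrm g\rho$ and that $(a,x)$ is covered. Suppose also that for every $x'\ge x$, one application of $\rho$ to members of $\Delta$ yields $(a,x')$. Then $(a,x)\in\Delta$.*

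*Proof.* By (1), the first guarded rule gives $(a,x_0)$. The second gives $(a,x_j)$, with $(a,x_{j-1})$ and $(c_j,z_j)$ as the additional premises. ∎

**Rows 2 and 3, without AND.** Let
$$D=\{(a,x): (b,x)\in\Delta\text{ for some }b\ge a\}.$$
This set contains $\Gamma$ and is closed under SI and WO, and under OR if OR is in $R$. In row 3 it is also closed under T. Indeed, if $(b,x),(c,y)\in\Delta$ with $x\le c$, then WO gives $(b,c)$ and T$^\vee$ gives $(b\vee c,y)$.

Hence $derive_R(\Gamma)\subseteq D$. By WO and Lemma 1 for SI, every covered member of $D$ is in $\Delta$.

**Row 4, without AND.** Put $\Gamma_x=\{(b,y)\in\Gamma:y\le x\}$, and let
$$D=\{(a,x):\Gamma_x\ne\emptyset,\ a\le\mathrm{body}(\Gamma_x)\vee\mathrm{viol}(\Gamma)\}.$$
This set contains $\Gamma$ and is closed under SI, WO and OR. Every $(a,x)\in D$ satisfies $a\setminus x\le\mathrm{viol}(\Gamma)$. Moreover,
$$a\setminus x\le\mathrm{viol}(\Gamma)\ \text{ and }\ (a\wedge x,y)\in D\quad\text{imply}\quad(a,y)\in D.\tag{2}$$
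So $D$ is closed under CT, hence under T, and it includes $derive_R(\Gamma)$.

Let $(a,x)\in D$ and $x'\ge x$, and put $a'=a\wedge x'$. By WO and OR, $(\mathrm{body}(\Gamma_x),x')\in\Delta$. Applying C$_0$ with this premise taken twice gives $(a'\wedge\mathrm{body}(\Gamma_x),x')$. For each $(c,y)\in\Gamma$ in turn, C$_0$ adds $a'\wedge(c\setminus y)$ to the body. Thus $(a\wedge x',x')\in\Delta$.

Now suppose that $(a,x)$ is also covered. Taking $x'=x_0$ gives $(a,x_0)\in\Delta$. By (1), C$_2$ yields $(a,x_j)$ from $(a\wedge x_j,x_j)$, $(a,x_{j-1})$ and $(c_j,z_j)$. So $(a,x)\in\Delta$.

**Rows 2 and 4, with AND.** Define $D$ as before. It has the closure properties shown above, and its covered members lie in $\Delta$. Let $D^\wedge$ consist of the pairs $(a,y_1\wedge\dots\wedge y_k)$ with $k\ge1$ and all $(a,y_i)\in D$.

The set $D^\wedge$ is closed under SI and AND. It is closed under WO, since $y\ge\bigwedge_i y_i$ implies $y=\bigwedge_i(y_i\vee y)$. It is closed under OR whenever $D$ is, since $x=\bigwedge_i y_i=\bigwedge_j z_j$ implies $x=\bigwedge_{i,j}(y_i\vee z_j)$. In row 4, every $(a,x)\in D^\wedge$ still satisfies $a\setminus x\le\mathrm{viol}(\Gamma)$, so (2) gives closure under CT, and hence under T.

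Thus $derive_R(\Gamma)\subseteq D^\wedge$. If $(a,\bigwedge_i y_i)$ is covered, so is each $(a,y_i)$. These pairs lie in $\Delta$, and AND finishes the derivation.

**Row 5.** Work in a finite subalgebra that contains $\Gamma$ and an $R$-derivation of the given covered pair. For an atom $v$, let $s_v$ be the join of those $b$ in the subalgebra with $(b,\neg v)\in\Delta$, provided there is such a $b$. Then $(s_v,\neg v)\in\Delta$ by OR. Let
$$D=\{(a,x): s_v\text{ is defined and }a\le s_v,\text{ for every atom }v\le\neg x\}.$$
This set contains $\Gamma$ and is closed under SI, WO, AND and OR.

For T, let $(a,x),(x,y)\in D$ and let $v\le\neg y$ be an atom, so that $x\le s_v$. It must be shown that each atom $u\le a$ is below $s_v$. This is clear if $u\le x$. Otherwise $s_u$ is defined and $a\le s_u$, which settles the case $u=v$.

Suppose then that $u\le\neg x$ and $u\ne v$. For every other atom $u'\le\neg x$, gSI gives $(u,\neg u')$ from $(s_{u'},\neg u')$. Also, WO and gSI give $(u,1)$ from $(s_u,\neg u)$. By AND, $(u,x\vee u)\in\Delta$. Applying T$^\wedge$ to
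$$(u,x\vee u),\qquad(s_u,\neg u),\qquad(s_v,\neg v)$$
gives $(u,\neg v)\in\Delta$. So $u\le s_v$, as required.

Hence the given covered pair $(a,x)$ is in $D$. By WO and Lemma 1, $(a,\neg v)\in\Delta$ for every atom $v\le\neg x$. Derivability also implies that $\Gamma\neq\emptyset$ and $a\le\mathrm{body}(\Gamma)$, so $(a,1)\in\Delta$ by WO, OR and gSI. Now AND gives $(a,x)$.

**Row 6.** Call $(a,x)$ *composite* if $(a,s),(s,x)\in\Delta$ for some $s$. The composite pairs are closed under WO. They are also closed under OR, by taking the join of the two middle terms. Let $D$ consist of:

- the members of $\Delta$;
- the composite pairs;
- the pairs $(a\vee b,x)$ with $(a,x)$ composite and $(b,x)\in\Delta$.

Then $D$ is closed under WO and OR.

For T, let $(a,x),(x,y)\in D$. By T$^\vee$ and OR, there is $t\ge x$ with $(t,y)\in\Delta$. If $(a,x)\in\Delta$, then $(a,t)\in\Delta$, so $(a,y)$ is composite. If $(a,s),(s,x)\in\Delta$, then $(s,t)\in\Delta$. So both $(a,s\vee t)$ and $(s\vee t,y)$ are in $\Delta$, and $(a,y)$ is again composite. The third form follows from these two by OR.

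Thus $derive_R(\Gamma)\subseteq D$. By WO and Lemma 1 for T or TO, every covered member of $D$ is in $\Delta$. ∎

## Appendix C

Given a finite nonempty set $U$, partition $W$ into nonzero elements of $\mathcal B$ indexed by $U$. This identifies the power set $\mathcal P(U)$ with a subalgebra of $\mathcal B$. For $u\in U$, write $\neg u$ for $U\setminus\{u\}$.

Choose a world in each cell, and let $h(c)$ be the set of cells whose chosen world lies in $c$. Then $h:\mathcal B\to\mathcal P(U)$ is a homomorphism fixing $\mathcal P(U)$. It preserves $R$-derivations, covering and rank-covering. By Theorem 1, it maps valid steps to valid steps. So any derivation whose premises and conclusion lie in $\mathcal P(U)^2$ can be replaced by its image, and all pairs below are taken in $\mathcal P(U)^2$.

Let $\models$ be $\models_R$ or $\models_R^{\mathbf{Rank}}$. Call a set of pairs *closed* if it contains all its consequences. Any set closed under $R$ is closed. So is the set of pairs supported by a preference in the relevant class.

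**Lemma 2.** *Let $\Gamma\models\gamma$, and let $H$ be the set of consequences of $\Gamma$. Suppose that there are closed sets $M_1,\dots,M_n$ such that:*

*(a) $\gamma$ lies in none of them, and each member of $\Gamma$ lies in at least one;*

*(b) each member of $H$ lies either in none of them or in all but at most one.*

*Then $\gamma$ cannot be derived from $\Gamma$ by valid steps with fewer than $n$ premises.*

*Proof.* Every pair in such a derivation belongs to $H$. By induction, it also lies in some $M_i$. Indeed, by (b) each premise of a step misses at most one of the sets. Some $M_i$ therefore contains all the premises, and hence the conclusion. ∎

### Proof for Theorem 3

Every step of an adequate system is valid. It therefore suffices to meet the hypotheses of Lemma 2 for every $n\ge3$. An unlisted rule set contains SI or T, and falls under at least one of the four cases below. Put $E=\{e_1,\dots,e_n\}$ and $G=\{g_1,\dots,g_n\}$.

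**Case 1: WO is not in $R$.** Let $U=E\cup G\cup\{t\}$ and $c_i=E\cup\{g_i\}$. Put
$$\Gamma=\{(\neg t,U),\ (U,\neg E)\}\cup\{(c_i,\neg e_i):1\le i\le n\},\qquad\gamma=(\neg t,\neg E).$$
Either SI or T derives $\gamma$, and the pairs $(c_i,\neg e_i)$ cover it.

Every derivable pair $(a,x)$ satisfies
$$\neg x\subseteq E,\ \text{ and either }\neg x=E\text{ or }a\subseteq c_i\text{ for all }e_i\notin x.\tag{3}$$
This holds in $\Gamma$ and is preserved by SI, AND and OR. It is preserved by CT because $a\setminus x\subseteq E\subseteq c_i$. In an application of T, the middle term contains $t$, so the final head is $U$ or $\neg E$.

Let $M_i=\{(a,x): e_i\in a\setminus x\text{ implies }t\in a\}$. Any pair covered by $M_i$ belongs to $M_i$, so $M_i$ is closed. Condition (a) is immediate.

For (b), let $(a,x)\in H\setminus M_i$. Then $t\notin a$ and $e_i\in a\setminus x$, so covering forces $c_i\subseteq a$. If $\neg x=E$, the pair lies in no $M_j$. Otherwise, $g_i\in a$ and (3) give $\neg x=\{e_i\}$, so the pair lies in every $M_j$ with $j\ne i$.

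**Case 2: OR is not in $R$, and $R$ contains T or both SI and CT.** Let $U=\{0,\dots,n,g\}$. Put
$$\Gamma=\{(\neg(i-1),\neg i):1\le i\le n\}\cup\{(U\setminus\{0,g\},\neg n)\},\qquad\gamma=(\neg0,\neg n).$$
Here $0,\dots,n$ name points of $U$. The rule T derives $\gamma$, and the last premise covers it.

For $1\le i\le n$, let $K_i=\{i,\dots,n,g\}$ and
$$M_i=\{(a,x):K_i\subseteq a\text{ implies }K_i\subseteq x\}.$$
This set is closed under all rules other than OR. The $i$th link of the chain misses only $M_i$, the last premise misses none of the sets, and $\gamma$ misses all of them. This gives (a).

For (b), let $(a,x)\in H\setminus M_i$. Then $g\in a$ and $a\setminus x\ne\emptyset$. By covering, $a$ includes a body of $\Gamma$. Since OR is absent, $a$ is also included in a body of $\Gamma$, so $a\ne U$. It follows that $a=\neg j$ for some $j<n$.

If $j=0$ and $n\notin x$, the pair lies in none of the sets. Otherwise, covering gives $a\setminus x=\{j+1\}$. Missing $M_l$ then requires $j<l\le j+1$, so the pair misses only $M_{j+1}$.

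**A common property of the last two cases.** In the remaining cases, $R$ contains WO, OR and T, but not SI. Every derivable body is then a nonempty union of bodies of $\Gamma$.

The set $U$ will include $\{1,\dots,n\}\cup G\cup\{o\}$, and every pair $(a,x)\in\Gamma$ will satisfy
$$o\notin a,\ \text{ and }\ g_i\in a\text{ implies }\neg i\subseteq x.\tag{4}$$
The rules WO, AND and OR preserve (4). So does CT, since $g_i\in a$ gives $g_i\in a\cap x$. So does T, since $g_i\in a$ would put $o$ in the middle term, which is a body.

Moreover, the only premise violated at the point $i$ will have $g_i$ in its body. Covering and (4) then give:
$$\text{for }(a,x)\in H,\text{ at most one of }1,\dots,n\text{ lies in }a\setminus x.\tag{5}$$

**Case 3: $R$ contains WO, OR, T and AND, but not SI.** Let $b=\{1,\dots,n\}$, $U=b\cup G\cup\{v,o\}$ and $q_i=b\cup\{v,g_i\}$. Put
$$\Gamma=\{(b,b\cup\{v\}),\ (\{v\},\neg v)\}\cup\{(q_i,\neg i):1\le i\le n\},\qquad\gamma=(b,\neg v).$$
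The rules WO and T give each $(b,\neg i)$. Then AND gives $(b,\{v\})$, and T gives $\gamma$. The pair $\gamma$ has empty violation, so it is covered.

The set $M_i=\{(a,x): i\in a\text{ implies }\{i,v\}\subseteq x\}$ is closed under all six rules, and (a) is immediate.

For (b), let $(a,x)\in H$. Its body either is disjoint from $b$ or includes $b$. In the first case, the pair lies in every $M_i$. In the second case, it lies in none if $v\notin x$, and by (5) it misses at most one if $v\in x$.

**Case 4: $R=\{\mathrm{WO},\mathrm{OR},\mathrm T,\mathrm{CT}\}$.** Let $U=\{1,\dots,n\}\cup G\cup\{p,p',o\}$, and put
$$b_i=\{j:i<j\le n\}\cup\{p,p'\}\quad(0\le i\le n),\qquad q_i=b_{i-1}\cup\{g_i\},\qquad z=\{p,p',o\}.$$
Let
$$\Gamma=\{(b_{i-1},q_i),\ (q_i,\neg i):1\le i\le n\}\cup\{(b_n,z),\ (\{p\},b_0)\},\qquad\gamma=(\{p\},z).$$
The rule T gives $(b_{i-1},\neg i)$. Since $b_{i-1}\cap\neg i=b_i$, repeated use of CT gives $(b_0,z)$, and T gives $\gamma$. Again $\gamma$ has empty violation.

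Let $H_i$ consist of the pairs $(a,x)\in H\setminus\{\gamma\}$ with $i\notin a\setminus x$, and let $M_i$ be its closure under $R$. Since $\gamma\notin\Gamma$, conditions (a) and (b) follow from (5) once it is shown that $\gamma\notin M_i$.

Every $(a,x)\in M_i$ satisfies $i\notin a\setminus x$, because all the rules preserve this property. It is also derivable from $\Gamma$. So it satisfies (4), and $x$ includes a head of $\Gamma$ because AND is absent. All bodies and heads of $\Gamma$ contain $p$, so $p\in a\cap x$.

Consider the last step of a shortest derivation of $\gamma$ from $H_i$.

- If it is WO, its premise is $\gamma$, since $z$ is the only head of $\Gamma$ included in $z$.
- If it is OR, both premises have body $\{p\}$, so both are $\gamma$.
- If it is CT, its second premise is $(\{p\}\cap x,z)=\gamma$.
- If it is T, its premises are $(\{p\},x)$ and $(x,z)$. By (4) for the second premise, $x$ contains neither $o$ nor any $g_j$. The head of $\Gamma$ included in $x$ must therefore be $b_0$. But then $i\in x\setminus z$.

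Each possibility gives a contradiction. ∎

## Appendix D

### Proof for Theorem 4

**Rule sets without SI and T.** Covered pairs are rank-covered. The claim therefore follows from Theorem 1 and the soundness proof in Appendix B.

**Rule sets with SI or T.** Let $n\ge3$, and take $E$ and $G$ as in Appendix C. Let $U=E\cup G\cup\{t\}$, $a_0=G\cup\{t\}$ and $c_i=E\cup\{g_i\}$. Put
$$\Gamma=\{(a_0,U),\ (U,\neg t)\}\cup\{(c_i,\neg e_i):1\le i\le n\},\qquad\gamma=(a_0,\neg t).$$
Either SI or T derives $\gamma$. It is rank-covered with $S=\Gamma$, since $\mathrm{viol}(\Gamma)=E\cup\{t\}$.

Every derivable pair $(a,x)$ satisfies
$$G\subseteq x,\ \text{ and }\ e_i\notin x\text{ implies }a\cap G\subseteq\{g_i\}.\tag{6}$$
This holds in $\Gamma$ and is preserved by SI, WO, AND and OR. It is preserved by CT because $a\cap x\cap G=a\cap G$. Hence it is also preserved by T.

Let $r_i$ give rank $0$ to the cell $e_i$, rank $1$ to the rest of $E$, rank $2$ to $t$, and rank $3$ to $G$. Let $M_i$ be the set of pairs that $r_i$ supports. It contains all of $\Gamma$ except $(c_i,\neg e_i)$, and it omits $\gamma$. This gives condition (a) of Lemma 2.

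For (b), let $(a,x)\in H$.

- If $a\cap E=\emptyset$, all the rankings select the same best worlds of $a$. So the pair lies in all of the sets or in none.
- If $a$ meets $E$ but $a\setminus x$ does not, the pair lies in every $M_i$.
- Otherwise, let $e_i\in a\setminus x$, and let $S$ witness rank-covering. Then $(c_i,\neg e_i)\in S$. Since $\mathrm{viol}(\Gamma)$ is disjoint from $G$, (6) gives
$$\mathrm{body}(S)\cap G\subseteq a\cap G\subseteq\{g_i\}.$$
So $S=\{(c_i,\neg e_i)\}$. It follows that $a\setminus x=\{e_i\}$ and $E\subseteq a$. For $j\ne i$, the best worlds of $a$ under $r_j$ form the cell $e_j$, so the pair lies in $M_j$.

By Lemma 2, no bounded system is adequate for $\models_R^{\mathbf{Rank}}$.

**The class Lim.** The right-to-left argument for part 2 of Theorem 1 uses only transitivity and a best world of $\mathrm{body}(S)$. Hence $\Gamma\models_R^{\mathbf{Lim}}\gamma$.

Let $r'$ give rank $0$ to $G$ and rank $1$ elsewhere. Its preference belongs to **Lim** and supports $\Gamma$. It therefore supports every pair in a derivation from $\Gamma$ by **Lim**-valid steps. It suffices to show that each step of such a derivation, say from $\Pi$ to $\pi$, is **Rank**-valid.

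Taking $N=\Pi$ and the ranking $r'$ shows that $\pi\in derive_R(\Pi)$. Suppose that $\pi$ is not rank-covered by $\Pi$. Take the ranking constructed in Appendix A, with values $0,\dots,m,\infty$, and replace the value $\infty$ at each world $u$ by $m+1+r'(u)$.

A body that contained a world of finite rank keeps its best worlds. Every other body receives its best worlds under $r'$. The resulting member of **Lim** thus supports $\Pi$ but not $\pi$, a contradiction. ∎
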